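# Learning the Optimal Incremental Intervention for Time to Treatment Initialization without a Treatment Model

Claude

*Autonomous unpublished manuscript*

## Abstract

An incremental intervention multiplies the hazard of starting treatment by a chosen factor. Its effect is identified without positivity, but existing estimators are built on an estimate of that hazard. We show that the best history-dependent intervention with factors in $[a,b]$ can be learned without estimating the hazard at all. Time may be continuous or discrete, confounders may vary over time, and follow-up and hazard may be unbounded. Given $M$ candidates for the optimal value process and the outcome regression, an explicit selector satisfies the oracle inequality of ordinary least squares when $a>1/2$, with a constant that depends only on $a$ and $b$. No procedure can do so when $a\le 1/2$. If one candidate is correct, the minimax regret is of order $(\log M/n)^{\min(a,1/2)}$, up to a factor $\log^2 n$ when $a\le1/2$. The selector rests on a pathwise inequality in which the running maximum of the disagreement between two candidates replaces the inverse probability weight.

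## 1 Introduction

Ying, Zhao and Xu (2025) studied patients with rheumatoid arthritis whose physicians started methotrexate at times of their own choosing. They asked how joint pain would change if the hazard of starting were doubled or halved. Such an incremental intervention never prescribes treatment at a history where treatment does not occur, so its effect is identified without positivity.

A health system that can move the hazard faces a further question: for whom, and at which moments, should it be raised or lowered? The answer should respond to joint counts and laboratory values as they accumulate. Physicians respond to these too, in ways that an analyst can seldom model. Since the intervention is defined through their behavior, it would seem that this behavior must be learned first.

In this paper we show that it need not be. Let the multiplier be any function of time and history with values in $[a,b]$. Let $V_t$ be the best mean outcome attainable for a subject still untreated at $t$, and let $\mu_t$ be the mean outcome of a subject treated at $t$. Suppose that one of $M$ given candidates for $(V,\mu)$ is correct. From $n$ subjects we construct an intervention whose expected regret is at most

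$$
C(a,b)\sqrt{\frac{\log M}{n}}\quad\text{if } a>\tfrac12,
\qquad
C(a,b)\,\log^2 (8n)\Big(\frac{\log M}{n}\Big)^{a}\quad\text{if } a\le\tfrac12 .
$$

The bounds do not involve the hazard, the covariate process, the length of follow-up or the number of decision times. The first is minimax optimal, and so is the exponent of the second. Both follow from an oracle inequality for the whole path of $V$, which also covers misspecified and infinite classes. For a fixed multiplier, such as the one of Ying et al. (2025), a model for $V$ alone suffices and yields root-$n$ inference.

Section 1.1 discusses what is assumed and Section 2 reviews earlier work. Section 3 gives identification, estimation and inference, Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in the appendix.

### 1.1 Positivity and the treatment model

Identification without positivity does not make estimation easy. For a constant multiplier $\theta<1$, the inverse probability weight is of order $e^{(1-\theta)\Lambda_T}$, where $\Lambda_T$ is the cumulative hazard at the treatment time. This weight is unbounded and sensitive to the hazard model.

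The usual alternative is to regress backward in time. Its guarantees require a good model for every intermediate regression, including regressions on earlier, erroneous fits. This condition is known as Bellman completeness. We require only a good approximation to the one true pair $(V,\mu)$.

This is still an assumption, and $V$ does depend on the hazard. For a continuous hazard, the drift of $V$ is the hazard times a known function of $\mu-V$. With time-varying covariates of unspecified dynamics, however, a model for $V$ fixes neither that drift nor the hazard.

## 2 Related Work

Kennedy (2019) introduced incremental interventions on the odds of a binary treatment, and Kim et al. (2021) studied them over many time points. Both use estimated propensity scores. Ying et al. (2025) treated continuous time to initiation with baseline covariates, and left time-varying confounding open. Zhao et al. (2026) obtained efficient inference in the same setting, assuming a bounded cumulative hazard that is estimated at rate $o(n^{-1/4})$. Rytgaard and van der Laan (2025) allow time-varying covariates and censoring, and build targeted estimators from estimated intensities. Wen et al. (2023) showed that certain discrete-time interventions that depend on the treatment process admit doubly robust estimators based on iterated regression. These papers do not optimize over history-dependent multipliers, and they give no bounds uniform over hazards and horizons.

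Nie et al. (2021) learn when-to-treat rules in discrete time, under overlap and with estimated propensities. They compete with a given policy class and need no correct value model, so their result and ours are not nested.

In offline reinforcement learning, a class containing the true value function is in general insufficient, even with good coverage (Wang et al., 2021; Foster et al., 2022). The positive results closest to ours compare candidates in pairs. Xie and Jiang (2021) need a strong coverage condition, and Liu et al. (2025) need well-conditioned pairwise matrices. Van der Laan et al. (2026) prove oracle inequalities using differences of candidates as test functions, given either a coercivity condition or estimated occupancy ratios. We construct a comparison for which coercivity holds on every sample path, so it need not be assumed.

Several ingredients are borrowed. Estimation by pairwise tests goes back to Le Cam and Birgé (1983), and our min–max rule has the form used by Baraud et al. (2017). Our pathwise inequality is modeled on the trajectorial Doob inequalities of Acciaio et al. (2013). Equation (2) below rewrites the dynamic programming equation of intensity control (Brémaud, 1981; Dupuis and Wang, 2002). At a single decision time it is a weighted-mean or expectile equation, of the kind used in implicit Q-learning (Kostrikov et al., 2022).

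## 3 Proposed approach

### 3.1 Estimand and Hazard-Free Identification

Let $L=(L_t)_{t\ge0}$ be the covariate process that a subject would have if never treated. It may be any càdlàg process in a Polish space, and it may record death or loss of eligibility. Let $Y_t\in[0,1]$ be the potential outcome, jointly measurable in $t$, when treatment starts at $t\in(0,\infty]$. Larger outcomes are better.

Let $T\in(0,\infty]$ be the time of initiation, $\Delta=1(T<\infty)$ and $N_t=1(T\le t)$. A finite follow-up $\tau$ is covered by setting $T=\infty$ for subjects untreated at $\tau$. We observe $n$ independent copies of $(T,(L_t)_{t<T},Y)$ and write $P_n$ for the sample average.

Let $(\mathcal F_t)$ be the usual augmentation of the filtration generated by $N$ and the covariates recorded before $T$. Thus $\mathcal F_\infty=\mathcal F_{T-}$ contains all the data except $Y$. "Predictable" refers to the covariate history. Up to time $T$ and null sets, this is the same as $\mathcal F$-predictable.

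**Assumption 1 (Consistency).** $Y=Y_T$.

**Assumption 2 (No Unmeasured Confounding).** $P\{T>t\mid L,(Y_s)_s\}=S_t$ for a predictable, right-continuous, nonincreasing process $S$ with $S_0=1$.

The cumulative hazard is given by $d\Lambda=-dS/S_-$, and $\Lambda\{t\}$ denotes its atom at $t$. It may vanish, explode, or be concentrated on visit times.

Fix $0<a\le1\le b<\infty$. For a predictable $\theta$ with values in $[a,b]$, draw $T(\theta)$ given $(L,(Y_s)_s)$ with hazard

$$
\frac{\theta_t\,d\Lambda_t}{1+(\theta_t-1)\Lambda\{t\}},\qquad\text{and put}\qquad \psi(\theta)=E\,Y_{T(\theta)} . \tag{1}
$$

For continuous $\Lambda$ this is the intervention of Ying et al. (2025). At an atom it multiplies the odds, as in Kennedy (2019). Write $E_\theta$ for expectation over data generated under $\theta$.

The analyst chooses predictable limits $a\le\underline\theta_t\le\bar\theta_t\le b$. Let $\Theta$ be the set of all predictable $\theta$ between them, and let $\psi^*=\sup_{\Theta}\psi(\theta)$. Taking $\underline\theta=\bar\theta$ gives the problem of evaluating one intervention. Define

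$$
G_t(x)=\bar\theta_t\max(x,0)+\underline\theta_t\min(x,0).
$$

Let $\mu$ be a predictable $[0,1]$-valued process with $\mu_T=E(Y\mid\mathcal F_{T-})$ when $T<\infty$. This is the ordinary outcome regression among the treated.

**Theorem 1 (Hazard-Free Identification).** *Under Assumptions 1 and 2 there is a bounded càdlàg adapted process $V$, unique on $[0,T)$, such that on $\{t<T\}$*

$$
V_t=E\big[\Delta\{V_{T-}+G_T(\mu_T-V_{T-})\}+(1-\Delta)Y\ \big|\ \mathcal F_t\big]. \tag{2}
$$

*Let $\theta^*_t=\bar\theta_t$ if $\mu_t>V_{t-}$, and $\theta^*_t=\underline\theta_t$ otherwise. For every $\theta\in\Theta$, on $\{t<T\}$,*

$$
V_t-E_\theta(Y\mid\mathcal F_t)=E_\theta\Big[\Delta\,\frac{\theta^*_T-\theta_T}{\theta_T}\,(\mu_T-V_{T-})\ \Big|\ \mathcal F_t\Big]\ge0 . \tag{3}
$$

*In particular $V_t=E_{\theta^*}(Y\mid \mathcal F_t)\in[0,1]$, and $\psi^*=\psi(\theta^*)=EV_0$.*

The hazard does not appear in (2). But $V$ appears on both sides, so (2) is not a regression, and minimizing its squared residual would not recover $V$.

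### 3.2 Estimation by Pairwise Comparison

A *candidate* is a pair $f=(v,m)$ of known $[0,1]$-valued processes, with $v$ càdlàg and adapted and $m$ predictable. The truth is $f^*=(V,\mu)$. We use $v_t$ only for $t<T$, and we assign it the terminal value

$$
v_\infty=\Delta\{v_{T-}+G_T(m_T-v_{T-})\}+(1-\Delta)Y .
$$

Fix $p\ge2$ with $p>1/a$, and set

$$
c=a-1/p,\qquad \kappa=2b/c .
$$

When $a>1/2$ we may take $p=2$. For two candidates $f=(v,m)$ and $f'=(v',m')$ put

$$
z=v'-v,\qquad z^*=\sup_{t<T}|z_t|,\qquad u=\kappa\Delta(m'_T-m_T),
$$

$$
r(f,f')=\{(z^*)^p+|u|^p\}^{1/p},\qquad d(f,f')=\{E\,r(f,f')^p\}^{1/p}.
$$

The pseudometric $d$ measures the largest error along a subject's history, under the observed law.

For each level $0<x<z^*$, we place a bet when the candidates first disagree by more than $x$, and we settle it when their order reverses:

$$
\sigma_x=\inf\{t<T:|z_t|>x\},\qquad s_x=\operatorname{sgn}z_{\sigma_x},\qquad
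\rho_x=\inf\{t\in[\sigma_x,T):s_xz_t<0\},
$$

with $\inf\emptyset=\infty$. The gain of these bets against a candidate $g=(\tilde v,\tilde m)$ is

$$
K_{f,f'}(g)=(p-1)\int_0^{z^*}s_x(\tilde v_{\rho_x}-\tilde v_{\sigma_x})\,x^{p-2}\,dx
+2b\operatorname{sgn}(u)|u|^{p-1}(Y-\tilde m_T). \tag{4}
$$

Given a class $\mathcal C$ of $M\ge2$ candidates, select

$$
\hat f=(\hat v,\hat m)\in\arg\min_{f\in\mathcal C}\ \max_{f'\in\mathcal C}\ P_n\,\ell(f,f'),
\qquad \ell(f,f')=K_{f,f'}(f)+K_{f,f'}(f'). \tag{5}
$$

If nobody is treated, the candidates are constant in time and $p=2$, then $\ell=(Y-v)^2-(Y-v')^2$. In that case (5) is least squares.

By (2), the bets have mean zero against the truth. They also separate any two candidates on every sample path:

$$
K_{f,f'}(f)-K_{f,f'}(f')\ \ge\ \tfrac c2\,r(f,f')^p . \tag{6}
$$

The intuition is as follows. If two candidates both nearly solved (2) with multiplier $a$, their difference would grow like $e^{a\Lambda_t}$. Its running maximum therefore carries the information about the hazard that is needed to tell them apart.

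**Theorem 2 (Oracle Inequality).** *Let Assumptions 1 and 2 hold and let $\delta\in(0,1)$. Put $\eta=\min_{f\in\mathcal C}d(f,f^*)$ and $\varepsilon=\log(M/\delta)/n$. With probability at least $1-\delta$,*

$$
d(\hat f,f^*)\le 33\,\kappa\,\big(\eta+\varepsilon^{1/p}\big). \tag{7}
$$

*If $\underline\theta=\bar\theta$, the same bound holds with $m_T$ and $\mu_T$ replaced by $Y$ throughout. Then $u=0$ and no model for $\mu$ is needed.*

For $a>1/2$, this says that $E\sup_{t<T}|\hat v_t-V_t|^2\lesssim\eta^2+\varepsilon$. The candidates may be arbitrary fits from a separate training sample, so (5) is a valid hold-out rule for counterfactual value processes.

### 3.3 Optimal Intervention and Inference

Let $\hat\theta_t=\bar\theta_t$ if $\hat m_t>\hat v_{t-}$, and $\hat\theta_t=\underline\theta_t$ otherwise. Let $\hat\psi=P_n\hat v_0$.

**Theorem 3 (Regret).** *Under the conditions of Theorem 2, with probability at least $1-2\delta$,*

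$$
\psi^*-\psi(\hat\theta)\le 33\,\frac ba\,\kappa^2\big(\eta+\varepsilon^{1/p}\big),
\qquad
|\hat\psi-\psi^*|\le33\,\kappa\big(\eta+\varepsilon^{1/p}\big)+\varepsilon^{1/2}.
$$

*Suppose that $f^*\in\mathcal C$. If $a>1/2$, the choice $p=2$ gives regret at most $C\varepsilon^{1/2}$. If $a\le1/2$, the choice $1/p=a-a/\log(8n)$ gives regret at most $C\log^2(8n)\,\varepsilon^{a}$. The constant $C$ depends only on $a$ and $b$.*

The selector does not depend on $\delta$, so these bounds integrate to bounds in expectation.

An infinite class is handled by applying (5) to a net. For example, suppose that $V_t$ and $\mu_t$ lie in an $s$-Hölder ball of functions of $\zeta_t$ and $\zeta_{t-}$ respectively, where $\zeta_t\in[0,1]^k$ is a càdlàg summary of the history. A uniform $h$-net has $\log M\lesssim h^{-k/s}$. For $a>1/2$, both the estimation error and the regret are then $O(n^{-s/(2s+k)})$, the rate of nonparametric regression. The summary need not be Markov, and the hazard may depend on the entire path.

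The same bets give Wald inference for a fixed intervention $\theta$. Let $a>1/2$ and $p=2$. Suppose that $V_t=\beta_0^\top\phi_t$ for $t<T$, where $\phi$ is a known bounded càdlàg adapted vector process, and that

$$
\|w\|=\Big\{E\sup_{t<T}|w^\top\phi_t|^2\Big\}^{1/2}
$$

is a norm. Let $\Psi_w(\beta)$ be the integral in (4) with $z=w^\top\phi$, $\tilde v=\beta^\top\phi$ and $\tilde m_T=Y$. It is affine in $\beta$.

Stack $\Psi_w$ into a vector $\Psi$ over finitely many directions $w$ which, rescaled to unit norm, form a $1/(2\kappa)$-net of the unit sphere. Any sufficiently fine grid qualifies. Let $\hat\beta$ minimize $(P_n\Psi)^\top\hat\Omega^{-1}P_n\Psi$, where $\hat\Omega$ is consistent for

$$
\Omega=\operatorname{Var}\Psi(\beta_0)+b^2\operatorname{diag}(\|w\|^2).
$$

A preliminary fit with identity weights supplies such an $\hat\Omega$.

**Theorem 4 (Asymptotic Normality).** *Under Assumptions 1 and 2 and this linear model,*

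$$
\sqrt n\,\{\hat\beta^\top P_n\phi_0-\psi(\theta)\}\to\mathcal N(0,\varsigma^2)\quad\text{in distribution},\qquad \varsigma^2\le\tfrac14+2\kappa^2 .
$$

*The sandwich estimator of $\varsigma^2$ is consistent.*

The variance bound does not depend on the hazard, the horizon or the number of features.

## 4 Lower bounds

The rates above cannot be improved, even with one baseline covariate and a known constant hazard.

**Theorem 5 (Minimax Lower Bounds).** *Let $1\le J\le n$, $\underline\theta\equiv a$ and $\bar\theta\equiv b'\in[a,b]$. For each claim below there are a class $\mathcal C$ of $2^J$ candidates and a family of laws with $f^*\in\mathcal C$, satisfying Assumptions 1 and 2, on which every procedure has the stated worst-case risk. The constant $C>0$ depends only on $a$, $b'$ and, in (ii), $p$.*

*(i) If $b'>a$, the expected regret is at least $C(J/n)^{\min(a,1/2)}$.*

*(ii) For every $p\ge2$, the expectation of $\sup_{t<T}|\hat v_t-V_t|^p$ is at least $CJ/n$. If $p\le1/a$, it is at least $C(J/n)\log(en/J)$.*

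*(iii) For $J=1$, the expected absolute error in estimating $\psi^*$ is at least $Cn^{-\min(a,1/2)}$.*

By (ii), an inequality of the form (7) is possible exactly when $p>1/a$. In particular, the value process can be learned at the least squares rate, uniformly over hazards and horizons, if and only if the intervention always retains more than half of the hazard.

## 5 Conclusion

Incremental interventions were introduced to remove the positivity assumption. For time to treatment initialization they also remove the need for a treatment model, for Bellman completeness and for a bound on the horizon, even when the intervention is optimized. The difficulty of the problem is set by the complexity of $(V,\mu)$ and by the limits on the multiplier, with a change of rate at $a=1/2$.

Several questions remain. The logarithmic factor for $a\le1/2$ and the dependence on $b$ are not shown to be sharp. The selector makes $M^2$ comparisons, which is practical for choosing among fitted models but not for large nets, and we have not studied it numerically. Recurrent treatments and loss to follow-up are not covered.

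## A Proofs

### A.1 Proof of Theorem 1

Let $A_t=\Lambda_{t\wedge T}$. Conditionally on $(L,(Y_s)_s)$, the process $N-A$ is a martingale and $A_\infty$ has mean at most one. Since $N-A$ is $\mathcal F$-adapted, it is an $\mathcal F$-martingale. For a predictable $\theta$ with values in $[a,b]$, define the product integral $B$ and the weight process $W$ by

$$
B_t=\prod_{s\le t}\{1+(\theta_s-1)\,dA_s\},\qquad W_t=\frac{1+(\theta_T-1)N_t}{B_t}.
$$

The process $B$ is predictable, positive and of finite variation. Both $B$ and $1/B$ are locally bounded.

**Lemma 1.** *(a) The law of the data under $\theta$ has density $W_\infty>0$. If $p>1/a$ and $1/p+1/q=1$, then $\|\sup_tW_t\|_q\le b/c$.*

*(b) Let $H$ be a bounded semimartingale that is constant after $T$, and let $H^\theta=H+(\theta_T-1)(H_T-H_{T-})N$. Then*

$$
d(WH)=B^{-1}\{dH^\theta+(\theta-1)H_-\,d(N-A)\}. \tag{8}
$$

*Proof.* (a) Condition on $(L,(Y_s)_s)$, and let $\bar B$ be the product integral with $\Lambda$ in place of $A$. While $S_->0$, definition (1) gives $T(\theta)$ the survival function $S/\bar B$. Relative to the law of $T$, its law therefore has density $\theta_t/\bar B_t$ at finite $t$ and $1/\bar B_\infty$ at infinity.

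For $x\in[0,1]$ we have $1+(\theta-1)x\ge1-(1-a)x\ge(1-x)^{1-a}$, so $\bar B\ge S^{1-a}$. Hence $S/\bar B\le S^a$, and no mass remains when $S$ reaches zero. The density is thus $W_\infty$.

Since $\theta_T/\{1+(\theta_T-1)\Lambda\{T\}\}\le b$, we also get $\sup_tW_t\le b\,S_{T-}^{a-1}$. The probability integral transform gives $P(S_{T-}\le s)\le s$. Therefore

$$
E\sup_tW_t^q\le \frac{b^q}{1-(1-a)q}=\frac{b^q}{qc}\le (b/c)^q .
$$

(b) Put $U=1+(\theta_T-1)N$. Then $d(UH)=dH^\theta+(\theta-1)H_-\,dN$. As $1/B$ is predictable and of finite variation,

$$
d(UH/B)=B^{-1}d(UH)+(UH)_-\,d(1/B).
$$

Finally $d(1/B)=-B^{-1}(\theta-1)\,dA$, and $U_-=1$ on $[0,T]$. This gives (8). ∎

Taking $H\equiv1$ shows that $W$ is a local martingale. By (a) it is a uniformly integrable martingale. Since $W_\infty$ is $\mathcal F_\infty$-measurable, $E_\theta(Y\mid\mathcal F_\infty)=E(Y\mid\mathcal F_\infty)$.

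**Existence.** Write $E_b$ for expectation under $\theta\equiv b$. On the complete space of $[0,1]$-valued càdlàg adapted processes, with norm $\|\sup_t|\cdot|\|_\infty$, define

$$
\Phi(H)_t=E_b\big[\Delta\{H_{T-}+b^{-1}G_T(\mu_T-H_{T-})\}+(1-\Delta)Y\mid\mathcal F_t\big].
$$

The map $x\mapsto x+b^{-1}G_T(\mu_T-x)$ takes values between $x$ and $\mu_T$, and its slopes lie in $[0,1-a/b]$. So $\Phi$ is a contraction of this space and has a fixed point $H$.

This $H$ is a martingale under $\theta\equiv b$. It is constant after $T$ because $\mathcal F_T=\mathcal F_\infty$, and it jumps at $T$ by $b^{-1}G_T(\mu_T-H_{T-})$. Thus $WH$ is a martingale under the observed law, and by (8) so is the bounded process $H^b$.

Now $H^b$ equals $H$ before $T$. Its terminal value is $H_{T-}+G_T(\mu_T-H_{T-})$ when $\Delta=1$, and $E(Y\mid\mathcal F_\infty)$ when $\Delta=0$. Hence $V=H$ solves (2).

**Optimality and uniqueness.** Let $V$ be any bounded solution of (2), and put $D=\mu_T-V_{T-}$. Now let $H_t=V_t$ for $t<T$ and $H_t=\mu_T$ for $t\ge T$, so that $H_\infty=E(Y\mid\mathcal F_\infty)$. Because $G_T(D)=\theta^*_TD$, equation (2) says that $H^{\theta^*}$ is a martingale.

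For $\theta\in\Theta$ we have $H^\theta=H^{\theta^*}-(\theta^*_T-\theta_T)DN$. By (8),

$$
WH+B_T^{-1}(\theta^*_T-\theta_T)DN
$$

is a local martingale. It is dominated by a multiple of $\sup_tW_t$, so it is uniformly integrable. Equate its value at $t<T$ with the conditional mean of its limit, divide by $W_t$, and use $B_T^{-1}=W_\infty/\theta_T$ on $\{\Delta=1\}$. This gives the equality in (3).

The integrand in (3) is nonnegative by the definition of $\theta^*$, and it vanishes at $\theta=\theta^*$. So $V_t$ is the maximum of $E_\theta(Y\mid\mathcal F_t)$ over $\Theta$, which also proves uniqueness. ∎

### A.2 Proof of Theorem 2

**Lemma 2.** *Fix $f,f'$ and write $K=K_{f,f'}$ and $r=r(f,f')$. Then:*

*(a) inequality (6) holds on every path;*

*(b) for all candidates $g,g'$, we have $|K(g)|\le3b\,r^{p-1}$ and $|K(g)-K(g')|\le4b\,r^{p-1}\,r(g,g')$;*

*(c) $E\{K(f^*)\mid\mathcal F_0\}=0$.*

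*Proof.* (a) All difference quotients of $G_T$ lie in $[a,b]$. So for some $\vartheta\in[a,b]$,

$$
z_\infty=\Delta\{(1-\vartheta)z_{T-}+\vartheta u/\kappa\}. \tag{9}
$$

Fix $0<x<z^*$. Right continuity gives $s_xz_{\sigma_x}\ge x$. There are three cases for the settlement.

- If $\rho_x<\infty$, right continuity gives $s_xz_{\rho_x}\le0$.
- If $\rho_x=\infty$ and $\Delta=0$, then $z_{\rho_x}=0$.
- If $\rho_x=\infty$ and $\Delta=1$, then $s_xz\ge0$ on $[\sigma_x,T)$, so $0\le s_xz_{T-}\le z^*$. By (9), $s_xz_{\rho_x}\le(1-a)z^*+b|u|/\kappa$.

Since $b/\kappa=c/2$, in every case

$$
s_x(z_{\sigma_x}-z_{\rho_x})\ge x-(1-a)z^*-\tfrac c2|u| .
$$

Integrate against $(p-1)x^{p-2}\,dx$ and use $(p-1)/p-(1-a)=c$:

$$
(p-1)\int_0^{z^*}s_x(z_{\sigma_x}-z_{\rho_x})x^{p-2}\,dx\ \ge\ c\,(z^*)^p-\tfrac c2|u|(z^*)^{p-1}. \tag{10}
$$

The left side is the contribution of the integral in (4) to $K(f)-K(f')$. The second term of (4) contributes $2b|u|^p/\kappa=c|u|^p$. As $|u|(z^*)^{p-1}\le r^p$, the sum is at least $\frac c2r^p$.

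(b) We have $\tilde v_t\in[0,1]$ for $t<T$ and $\tilde v_\infty\in[1-b,b]$. Hence $|\tilde v_{\rho_x}-\tilde v_{\sigma_x}|\le b$, and

$$
|K(g)|\le b(z^*)^{p-1}+2b|u|^{p-1}\le3b\,r^{p-1}.
$$

Let $\tilde z,\tilde u$ be the differences formed from $g,g'$. By (9) and $|1-\vartheta|\le b$, we have $|\tilde z_{\rho_x}-\tilde z_{\sigma_x}|\le2b\tilde z^*+|\tilde u|/2$. Therefore

$$
|K(g)-K(g')|\le(z^*)^{p-1}\big(2b\tilde z^*+|\tilde u|/2\big)+c|u|^{p-1}|\tilde u|\le4b\,r^{p-1}r(g,g'). \tag{11}
$$

(c) Let $V_\infty$ be the terminal value of the candidate $f^*$. By (2), $V$ agrees on $[0,T)$ with the bounded martingale $E(V_\infty\mid\mathcal F_t)$. For each $x$, the times $\sigma_x\le\rho_x$ are stopping times, both infinite if $x\ge z^*$. The variable $s_x1(\sigma_x<\infty)$ is $\mathcal F_{\sigma_x}$-measurable. Optional sampling gives

$$
E\{1(x<z^*)\,s_x(V_{\rho_x}-V_{\sigma_x})\mid\mathcal F_0\}=0 .
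$$

The integrand is bounded. It is jointly measurable in $x$ and the data, because the infima defining $\sigma_x$ and $\rho_x$ can be taken over the rationals together with $0$. Fubini's theorem handles the first term of (4).

The second term has conditional mean zero given $\mathcal F_{T-}$, because $u$ is $\mathcal F_{T-}$-measurable and vanishes when $\Delta=0$. ∎

Let $f_0\in\mathcal C$ attain $\eta$. Fix $g\in\mathcal C$, and write $K=K_{f_0,g}$, $r=r(f_0,g)$, $d=d(f_0,g)$ and $\ell=\ell(f_0,g)$. Then

$$
\ell=2K(f^*)+2\{K(f_0)-K(f^*)\}-\{K(f_0)-K(g)\}.
$$

Lemma 2, Hölder's inequality and $2b=c\kappa$ give

$$
E\ell\le c\,\big(4\kappa\eta\,d^{p-1}-d^p/2\big).
$$

Since $r^p\le2\kappa^p$ and $|\ell|\le6b\,r^{p-1}$, we also have

$$
|\ell|\le6c\kappa^p,\qquad E\ell^2\le18c^2\kappa^pd^p .
$$

Apply Bernstein's inequality and a union bound. With probability at least $1-\delta$, for all $g\in\mathcal C$,

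$$
c^{-1}P_n\ell(f_0,g)\le4\kappa\eta\,d^{p-1}-d^p/2+6\sqrt{\kappa^pd^p\varepsilon}+4\kappa^p\varepsilon .
$$

Now use

$$
4\kappa\eta\,d^{p-1}\le \frac{d^p}8+\frac{(32\kappa\eta)^p}8,\qquad 6\sqrt{\kappa^pd^p\varepsilon}\le \frac{d^p}8+72\kappa^p\varepsilon .
$$

With $\xi=(32\kappa\eta)^p/8+76\kappa^p\varepsilon$, we obtain

$$
c^{-1}P_n\ell(f_0,g)\le\xi-d(f_0,g)^p/4\qquad\text{for all }g\in\mathcal C. \tag{12}
$$

By (12) the criterion in (5) is at most $c\xi$ at $f_0$, and hence also at $\hat f$. Interchanging $f$ and $f'$ reverses the signs of $s_x$ and $u$ and preserves $\sigma_x$ and $\rho_x$, so $\ell$ is antisymmetric. Using (12) once more,

$$
d(f_0,\hat f)^p/4-\xi\ \le\ -c^{-1}P_n\ell(f_0,\hat f)\ =\ c^{-1}P_n\ell(\hat f,f_0)\ \le\ \xi .
$$

Thus $d(f_0,\hat f)^p\le(32\kappa\eta)^p+608\kappa^p\varepsilon$. Since $608^{1/p}\le25$, the triangle inequality gives (7).

If $\underline\theta=\bar\theta$, then $G_T$ is linear, so replacing $\mu_T$ by $Y$ does not change the conditional expectation in (2). Lemma 2 then holds with $u=\tilde u=0$, and the rest of the proof is unchanged. ∎

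### A.3 Proof of Theorem 3

Condition on the sample and consider a new subject. Put $D=\mu_T-V_{T-}$ and $\hat D=\hat m_T-\hat v_{T-}$. If $\hat\theta_T\ne\theta^*_T$, exactly one of $D$ and $\hat D$ is positive. In that case $|D|\le|D-\hat D|\le2r(\hat f,f^*)$.

Let $W$ be the weight process of $\hat\theta$. By (3) at $t=0$, Hölder's inequality and Lemma 1(a),

$$
\psi^*-\psi(\hat\theta)\le\frac{2b}{a}\,E\{W_\infty\,r(\hat f,f^*)\}\le\frac ba\,\kappa\,d(\hat f,f^*).
$$

Theorem 2 now gives the regret bound.

Hoeffding's inequality shows that, with probability at least $1-\delta$,

$$
\max_{\mathcal C}|P_nv_0-Ev_0|\le\{\log(2M/\delta)/(2n)\}^{1/2}\le\varepsilon^{1/2}.
$$

Also $|Ev_0-\psi^*|\le d(f,f^*)$ for every candidate $f$. Together these give the bound for $\hat\psi$.

For $a\le1/2$, the stated choice has $p>2$, $c=a/\log(8n)$ and $\kappa=2b\log(8n)/a$. Since $\varepsilon\ge1/(2n)$, we have $\varepsilon^{1/p}=\varepsilon^{a-c}\le(2n)^c\varepsilon^a\le e\,\varepsilon^a$. ∎

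### A.4 Proof of Theorem 4

For $\lambda>0$ we have $\Psi_{\lambda w}=\lambda\Psi_w$, so we may assume that the directions have unit norm. Write

$$
\Psi_w(\beta)=\Psi_w(\beta_0)-g_w^\top(\beta-\beta_0),
$$

where $g_w$ is a bounded random vector. Inequalities (10) and (11) do not use the range of the candidates. With $u=\tilde u=0$ they give

$$
E\,g_w^\top w\ge c,\qquad |E\,g_w^\top w'|\le2b\|w'\|\quad\text{for all }w'.
$$

The proof of Lemma 2 also gives $E\{\Psi(\beta_0)\mid\mathcal F_0\}=0$ and $E\Psi_w(\beta_0)^2\le b^2$. Hence $\Omega_{ww}\le2b^2$.

Let $\Gamma$ be the matrix with rows $Eg_w^\top$, and let $I=\Gamma^\top\Omega^{-1}\Gamma$. For a unit vector $w'$, choose $w$ in the net within $1/(2\kappa)=c/(4b)$ of $w'$. Then $Eg_w^\top w'\ge c/2$, and the Cauchy–Schwarz inequality gives

$$
w'^\top Iw'\ \ge\ \frac{(Eg_w^\top w')^2}{\Omega_{ww}}\ \ge\ \frac1{2\kappa^2}. \tag{13}
$$

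So $\Gamma$ has full column rank. The weighted least squares formula for $\hat\beta$ and the law of large numbers show that $\hat\beta^\top P_n\phi_0$ is asymptotically linear, with influence function

$$
\{V_0-\psi(\theta)\}+\bar\phi^\top I^{-1}\Gamma^\top\Omega^{-1}\Psi(\beta_0),\qquad\bar\phi=E\phi_0 .
$$

The two terms are uncorrelated, and the first has variance at most $1/4$. Because $\operatorname{Var}\Psi(\beta_0)\preceq\Omega$, the second has variance at most

$$
\bar\phi^\top I^{-1}\bar\phi=\sup_{w'\ne0}\frac{(\bar\phi^\top w')^2}{w'^\top Iw'}\le2\kappa^2 .
$$

Here we used (13) and $|\bar\phi^\top w'|\le\|w'\|$. The central limit theorem gives the limit. The sandwich estimator is consistent because all terms are bounded and affine in $\beta$. ∎

### A.5 Proof of Theorem 5

Let $L$ be constant in time and uniform on $\{1,\dots,J\}$. Let the hazard be one on $(0,\tau)$ and zero afterwards. Let $Y_t=1/2$ for finite $t$. For $\omega\in\{-1,1\}^J$ and $0<h\le1/4$, let $Y_\infty$ be Bernoulli with mean $1/2+\omega_Lh$, independently of $T$ given $L$.

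Then $\mu=1/2$ and

$$
V_t=\begin{cases}\frac12+h\,e^{-a(\tau-t)^+},&\omega_L=1,\\[2pt] \frac12-h\,e^{-b'(\tau-t)^+},&\omega_L=-1.\end{cases}
$$

Let $\mathcal C$ consist of these $2^J$ pairs. We use two choices of the parameters:

$$
\text{(I)}\quad\tau=1,\ \ h=\tfrac14\sqrt{J/n};\qquad\qquad\text{(II)}\quad\tau=\log(en/J),\ \ h=\tfrac14 .
$$

If $\omega$ and $\omega'$ differ in one coordinate, the Kullback–Leibler divergence between the two sample laws is at most $16h^2e^{-\tau}n/J$. This equals $1/e$ under both choices. By Pinsker's inequality, their total variation distance is at most $1/2$.

We use Assouad's argument in the following form. Suppose that the loss is $J^{-1}\sum_j\mathcal L_j(\omega_j)$, where $\mathcal L_j\ge0$ and $\mathcal L_j(1)+\mathcal L_j(-1)\ge\gamma$ for every decision. Pair the values of $\omega$ that differ in coordinate $j$, and average over $\omega$. The worst-case expected loss is then at least $\gamma/4$.

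(i) An intervention has value

$$
\frac12+\frac hJ\sum_j\omega_jy_j,\qquad y_j=\exp\Big\{-\int_0^\tau\theta(t,j)\,dt\Big\}\in[e^{-b'\tau},e^{-a\tau}].
$$

Its regret has the required form with

$$
\gamma=h(e^{-a\tau}-e^{-b'\tau})\ge(1-e^{a-b'})\,h\,e^{-a\tau}.
$$

This is of order $(J/n)^{1/2}$ under (I) and of order $(J/n)^a$ under (II).

(ii) Within a cell, the two possible value processes differ by at least $he^{-a(\tau-t)^+}$ at time $t$. We may therefore take

$$
\gamma=2^{1-p}h^p\,E\,e^{-ap(\tau-T)^+}=2^{1-p}h^pe^{-\tau}\Big\{1+\int_0^\tau e^{(1-ap)s}\,ds\Big\}.
$$

Under (II), $e^{-\tau}=J/(en)$. The term in braces is always at least one, and it is at least $\tau$ when $ap\le1$.

(iii) For $J=1$, the two values of $\psi^*$ differ by at least $\gamma=he^{-a\tau}$. This is of order $n^{-1/2}$ under (I) and of order $n^{-a}$ under (II). ∎
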